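\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Energy Shaping of an Uncertain Rotary Inverted Pendulum from Every State Above the Horizontal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Total energy shaping of the rotary inverted pendulum usually requires an exact model and a frictionless passive joint. The recent design of Harandi and Namvar is, in addition, confined to angles bounded away from the horizontal. We remove these three restrictions, assuming full state measurement and unlimited torque. Given any compact set of plant parameters and any bound on the viscous friction, one explicit smooth feedback with sufficiently large gains stabilizes all these plants from every state above the horizontal, whatever the velocities. Each closed loop strictly dissipates a shaped energy with shifted momentum. No bounded disturbance brings the pendulum to the horizontal in finite time. Input-to-state stability holds for all bounded matched disturbances, and for unmatched disturbances of any amplitude below the maximal gravity torque. No time-invariant locally Lipschitz feedback can improve this threshold.
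\end{abstract}

\section{INTRODUCTION}\label{s1}
Interconnection and damping assignment passivity-based control (IDA-PBC) stabilizes an underactuated robot by giving the closed loop a new mechanical energy with a minimum at the target \cite{ortega,acosta}. The new inertia matrix and potential must solve partial differential equations, called the matching equations, which express the absence of an input at the passive joints. Solving them is only part of the difficulty. They are identities in the plant parameters, so a parameter error, friction or an external torque at a passive joint leaves a term that the input cannot cancel. The rotary inverted pendulum (RIP), or Furuta pendulum, is a standard test case.

Energy shaping of the RIP goes back to \cite{bloch}. It was developed through a normal form in \cite{nair} and through coordinate changes in \cite{viola}. General local results for one passive joint are given in \cite{chang,grillo}. In \cite{turker}, a model-based Lyapunov design yields a region of attraction that includes almost all of the upper half plane. Recently, Harandi and Namvar \cite[Theorem~1]{harandi} solved both matching equations of the frictionless RIP in closed form. Their controller uses the exact parameters, and its inertia matrix is positive definite only for angles bounded away from the horizontal; see Remark~\ref{re1}.

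Friction is a structural obstacle. The dissipation condition of \cite{gomez} fails for the RIP as soon as the passive joint has viscous friction; see Remark~\ref{re2}. Delgado and Kotyczka \cite{delgado,thesis} showed that cross terms between positions and momenta can overcome this condition when the model is known. Such terms also give input-to-state stability (ISS) for fully actuated systems \cite{romero}. Another model-based treatment of friction designs an artificial output with stable zero dynamics \cite{lopez}. Disturbances are commonly handled by adding an integral or adaptive loop to a nominal IDA-PBC law \cite{donaire,ryalat,harandi}. We know of no earlier design for the RIP that keeps every state above the horizontal in its region of attraction under arbitrarily large, bounded uncertainty in both the parameters and the friction.

In this paper, we combine the cross terms of \cite{delgado,romero} with nonlinear damping \cite{krstic}. The new ingredient is a family of shaped energies, one for each plant, that all have the \emph{same} passive output. Moreover, the gravitational and centrifugal torques at the passive joint enter the energy balance as dissipation, so their values need not be known. The results, which assume full state measurement and unlimited torque, are the following.
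\begin{itemize}
\item For any given compact parameter set and friction bound, one smooth static feedback stabilizes every plant. Its region of attraction consists of all states above the horizontal (Theorem~\ref{th1}).
\item The same feedback keeps the pendulum above the horizontal under all bounded disturbances. It gives ISS whenever the amplitude of the unmatched disturbance is below the maximal gravity torque of the actual plant (Theorem~\ref{th2}).
\item This threshold is optimal among time-invariant locally Lipschitz feedbacks. A friction bound is necessary for exponential stabilization by $C^1$ static feedback (Theorem~\ref{th3}).
\item For constant nonnegative friction and no disturbance, at most three switchings extend convergence to every initial state, again for all plants at once (Corollary~\ref{c1}).
\end{itemize}

\section{IDA-PBC Framework with Shifted Momentum}\label{s2}
Consider the port-Hamiltonian system
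\begin{equation}\label{ph}
\dot q=\nabla_pH,\qquad \dot p=-\nabla_qH-\diag(r_1,r_2)\dot q+Gu+w,
\end{equation}
where $q,p\in\mathbb R^2$ and $H=\frac12p^\top M^{-1}(q)p+V(q)$. Here $u$ is a scalar input, $r_1,r_2$ are friction coefficients and $w$ is a disturbance. For $r_1=r_2=0$ and $w=0$, classical IDA-PBC \cite{ortega} assigns the energy $\frac12p^\top M_d^{-1}p+V_d$, provided that
\begin{align}
G^\perp\big\{\nabla_q(p^\top M^{-1}p)-M_dM^{-1}\nabla_q(p^\top M_d^{-1}p)+2J_2M_d^{-1}p\big\}&=0,\label{kin}\\
G^\perp\big\{\nabla_qV-M_dM^{-1}\nabla_qV_d\big\}&=0,\label{pot}
\end{align}
where $G^\perp$ is a left annihilator of $G$ and $J_2$ is skew-symmetric and linear in $p$.

We use the wider class
\begin{equation}\label{Hd}
H_d=\tfrac12\big(p-p_d(q)\big)^\top M_d^{-1}(q)\big(p-p_d(q)\big)+V_d(q),
\end{equation}
with the target dynamics
\begin{equation}\label{target}
\begin{bmatrix}\dot q\\ \dot p\end{bmatrix}=(J_d-R_d)\nabla H_d,\qquad J_d=-J_d^\top,\qquad R_d=R_d^\top>0 .
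\end{equation}
The matrices $J_d$ and $R_d$ may depend on the state. Our $M_d$ will still solve \eqref{kin}, whereas \eqref{pot} will be replaced by a quadrature adapted to the shift $p_d$.

\section{Total Energy Shaping Controller for the Uncertain RIP}\label{s3}
Let $q_1\in\mathbb R$ be the arm angle and $q_2$ the pendulum angle from the upright. Write $s=\sin q_2$ and $c=\cos q_2$. The RIP is \eqref{ph} with
\begin{equation}\label{dyn}
M=\begin{bmatrix}a_1+a_2s^2&a_3c\\ a_3c&a_4\end{bmatrix},\qquad V=a_5c,\qquad G=\begin{bmatrix}1\\0\end{bmatrix}.
\end{equation}
This is the model of \cite{harandi}, where $a_i$ is called $p_i$. Equivalently,
\begin{equation}\label{el}
M\ddot q=\begin{bmatrix}F_1+u+w_1\\F_2+w_2\end{bmatrix},\qquad
\begin{aligned}F_1&=-r_1\dot q_1-2a_2sc\,\dot q_1\dot q_2+a_3s\dot q_2^2,\\ F_2&=-r_2\dot q_2+a_2sc\,\dot q_1^2+a_5s.\end{aligned}
\end{equation}

Fix a compact set $\mathcal A\subset\{a\in(0,\infty)^5:a_1a_4>a_3^2\}$ and a number $\bar r\ge0$. A plant is \emph{admissible} if its constant parameter vector $a$ lies in $\mathcal A$ and $|r_i(t,q,\dot q)|\le\bar r$. The $r_i$ are measurable in $t$ and continuous in the state, and solutions are absolutely continuous.

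Let $\mathcal U=\{(q,p):|q_2|<\pi/2\}$ be the set of states above the horizontal. On $\mathcal U$ put $x=\artanh s$, a coordinate familiar from the cart--pendulum \cite{olfati,acosta}. Then
\[
s=\tanh x,\qquad c=1/\cosh x,\qquad \dot q_2=c\dot x,
\]
and $\xi=(q_1,x,\dot q_1,\dot x)$ maps $\mathcal U$ diffeomorphically onto $\mathbb R^4$. For positive gains $k,\ell,k_v$, define
\begin{gather*}
\sigma=q_1+kx,\qquad \theta=\tfrac13\arsinh(3\sigma/\ell^2),\qquad \zeta=\ell x+\theta,\\
\beta=\frac{\sinh\zeta}{\sqrt c},\qquad \Lambda=\frac{\cosh\zeta}{\sqrt c},\qquad \Omega=(\Lambda^2+\dot q_1^2+\dot x^2)^{1/2}.
\end{gather*}
The controller, which contains no plant parameter, is
\begin{equation}\label{u}
u=Kz,\qquad z=\dot q_1+k\dot x+\beta,\qquad K=k_vc^{-\ell}\Omega^2 .
\end{equation}

The shaped energy does depend on the plant. Put $\Delta=\det M$ and
\begin{gather*}
m=a_3k-a_4,\qquad n=\frac{a_2k^2+a_4}{m},\qquad \delta=\frac{a_3}{2m},\qquad j=2a_2k-na_3,\\
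b=\frac{kM_{11}/c-a_3c}{m},\qquad d=mc^{2n+2},\\
f=\delta\Lambda s,\qquad h=a_3\beta-mf,\qquad R=h_x+nsh+js\beta .
\end{gather*}
Partial derivatives and integrals in $x$ or $\sigma$ refer to the coordinates $(\sigma,x)$. In \eqref{Hd}, take
\begin{gather}
M_d=\begin{bmatrix}\Delta/m+b^2d&bd\\ bd&d\end{bmatrix},\qquad
p_d=\begin{bmatrix}\Delta\beta/m-bch\\ -ch\end{bmatrix},\label{Md}\\
V_d=V_0+\Phi,\qquad V_0=\int_0^xc^{-2n}fR\,\mathrm dx,\qquad \Phi=\ell^{-3}\int_0^\sigma\tanh\theta\,\mathrm d\sigma.\label{Vd}
\end{gather}

\begin{theorem}\label{th1}
Fix $k>\max_{\mathcal A}a_4/a_3$. There is $\ell_0=\ell_0(\mathcal A,\bar r,k)$ such that the following hold for all $\ell\ge\ell_0$, all $k_v\ge\ell^4$ and every admissible plant.
\begin{enumerate}
\item[(a)] $M_d$ is positive definite and solves \eqref{kin}, for a suitable $J_2$, on all of $\mathcal U$. The energy $H_d$ is positive definite and radially unbounded in $\xi$, and $G^\top\nabla_pH_d=-z$.
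\item[(b)] Under \eqref{u} with $w=0$, we have $\dot H_d<0$ on $\mathcal U\setminus\{0\}$. The upright equilibrium is locally exponentially stable, and every solution starting in $\mathcal U$ stays in $\mathcal U$ and converges to it.
\item[(c)] If, in addition, the $r_i$ are smooth functions of the state alone, this closed loop has the form \eqref{target} on $\mathcal U$ with smooth $J_d$ and $R_d$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We keep $w$ in the calculation for use in Section~\ref{s4}. The letters $L,\mu,\mu_1$ denote positive constants depending only on $\mathcal A,\bar r,k$. The value of $L$ may change between occurrences, and $A\lesssim B$ means $A\le LB$. Note that $m,n,\delta,\Delta$ lie between two such constants. We take $\ell_0\ge 2\max_{\mathcal A}n+2$ and enlarge it finitely many times.

\emph{Step 1: the energy.} Since $M(k/c,-1)^\top=m(b,1)^\top$, the second row of $M_dM^{-1}$ is
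\[
(\psi_3,\psi_4)=c^{2n+2}(k/c,-1).
\]
The left side of \eqref{kin} is a quadratic form in $\tilde p=M_d^{-1}p$, and $J_2$ can cancel every term containing $\tilde p_1$. As in \cite{harandi}, the coefficient of $\tilde p_2^2$ leaves the single equation
\[
\psi_4\,\partial_{q_2}d=2a_2sc\,\psi_3^2-2a_3s\,\psi_3\psi_4 .
\]
It reduces to $m(n+1)=a_2k^2+a_3k$, which holds. Also $M_d>0$, because $d>0$ and $\det M_d=d\Delta/m>0$.

Introduce
\begin{equation}\label{vars}
\eta=p_2/c=a_3\dot\sigma-m\dot x,\qquad v=\dot x-2\delta z,\qquad y=v+f .
\end{equation}
From $z=\dot\sigma+\beta$ we get $my=-(\eta+h)$. Moreover,
\begin{equation}\label{row}
(1,k/c)M^{-1}=\frac m\Delta(-1,b).
\end{equation}
Hence $\hat p=p-p_d$ satisfies $\hat p_2=-mcy$ and $\hat p_1-b\hat p_2=-\Delta z/m$. Since
$\hat p^\top M_d^{-1}\hat p=\hat p_2^2/d+m(\hat p_1-b\hat p_2)^2/\Delta$, we obtain
\begin{equation}\label{Hd2}
H_d=\frac m2c^{-2n}y^2+\frac{\Delta}{2m}z^2+V_d,\qquad G^\top\nabla_pH_d=-z.
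\end{equation}

Put $T=\tanh\zeta$ and $\bar h=a_3(1-sT/2)\ge a_3/2$. Differentiation gives $h_\sigma=\theta'\Lambda\bar h$ and $R=\Lambda\bar R$, where $\theta'=\mathrm d\theta/\mathrm d\sigma$ and
\[
\bar R=\ell\bar h+\Big(2a_2k+\frac{a_3}2\Big)sT-\frac{a_3}2\Big(c^2+\big(n+\tfrac12\big)s^2\Big).
\]
For large $\ell$, therefore,
\begin{equation}\label{Rb}
\bar R\ge a_3\ell/4,\qquad \bar R+|\partial_\zeta\bar R|\lesssim\ell .
\end{equation}
The integrand of $V_0$ equals $\delta c^{-2n-1}s\bar R\cosh^2\zeta$, so $V_0\gtrsim\cosh x-1$. The function $\Phi$ is positive for $\sigma\ne0$, has $\Phi''(0)>0$, and grows linearly at infinity. Because $m>0$, the variables $(\sigma,x,y,z)$ are global coordinates on $\mathcal U$. This proves (a), and shows that the Hessian of $H_d$ at the origin is positive definite.

\emph{Step 2: the energy balance.} Divide the second row of \eqref{el} by $c$ and use $\ddot q_2=c\ddot x-sc\dot x^2$. This gives
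\[
\dot\eta=s(a_2\dot q_1^2+a_4\dot x^2)+(a_5s+w_2)/c-r_2\dot x .
\]
Substitute $\dot q_1=\dot\sigma-k\dot x$. By the choice of $n$, the $\dot x^2$ terms cancel in
\[
\dot\eta+ns\dot x\eta=s(a_2\dot\sigma^2-j\dot\sigma\dot x)+(a_5s+w_2)/c-r_2\dot x .
\]
With $my=-(\eta+h)$ and $\dot\sigma=z-\beta$, this becomes
\[
m(\dot y+ns\dot xy)=(r_2-R)\dot x-P+h_\sigma\beta+zQ,
\]
where
\[
P=a_2s\beta^2+(a_5s+w_2)/c,\qquad Q=js\dot x-a_2s(z-2\beta)-h_\sigma .
\]
Furthermore,
\[
\dot V_d=c^{-2n}fR\dot x+(z-\beta)\partial_\sigma V_d,\qquad
\dot z=(1,k/c)\ddot q+ks\dot x^2+\dot\beta .
\]
Differentiating \eqref{Hd2} and using \eqref{el}, \eqref{row} and $\dot x=v+2\delta z$, we find, for any input $u$,
\begin{equation}\label{bal}
\dot H_d=W+z(E-u-w_1+bw_2),
\end{equation}
where
\begin{align}
W&=c^{-2n}\big[-Rv^2-y(P-r_2v-h_\sigma\beta)\big]-\beta\,\partial_\sigma V_d,\label{W}\\
E&=c^{-2n}\big[2\delta(r_2y-Rv)+yQ\big]+\partial_\sigma V_d-F_1+bF_2+\frac\Delta m(ks\dot x^2+\dot\beta)+\frac{\dot\Delta}{2m}z.\label{E}
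\end{align}

\emph{Step 3: auxiliary bounds.} Put $\chi=1/\cosh\theta$, $\varrho=c^{-2n}\Lambda^3$ and $\bar v=v/\Lambda$. The identity $\Lambda^2(1-T^2)=1/c$ and the inequality $\cosh3\theta\ge\cosh^3\theta$ give
\begin{equation}\label{b1}
\Lambda^{-2}\le c,\qquad 1\le\Lambda\le c\varrho,\qquad 0<\theta'=\frac{\ell^{-2}}{\cosh3\theta}\le\ell^{-2}\chi^3 .
\end{equation}
Since $\zeta-\theta=\ell x$, $\ell\ge2$, and $\tanh$ is concave on $[0,\infty)$,
\begin{equation}\label{b2}
|T-\tanh\theta|\le2\tanh(\ell|x|/2)\le\ell|s| .
\end{equation}
If $|\zeta|\ge1$, then $4T^2>1$. If $|\zeta|<1$, then $1/c\le\cosh\ell x\le3\cosh\theta$. Thus
\begin{equation}\label{b3}
\chi\le4(T^2+c).
\end{equation}
If $|x|\le1/\ell$, then $c^{-2n}\lesssim1$ and $\chi\Lambda\lesssim1$. Otherwise $\ell|s|\ge\tanh1$. In both cases,
\begin{equation}\label{b4}
\chi^2\varrho\lesssim\Lambda+\ell^2\varrho s^2,\qquad \theta'\Lambda\lesssim1+\Lambda|s| .
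\end{equation}

The integrand of $V_0$ depends on $\sigma$ only through $\zeta$, and \eqref{Rb} gives $|\partial_\zeta(\bar R\cosh^2\zeta)|\lesssim\ell\cosh^2\zeta$. For $x'$ between $0$ and $x$, convexity gives $\cosh(\ell x'+\theta)\le\cosh\theta\cosh\zeta$. Also,
\[
\int_0^xc^{-2n-1}s\,\mathrm dx=\frac{c^{-2n-1}-1}{2n+1}\le c^{-2n-1}(1-c)\le c^{-2n-1}s^2 .
\]
Together with \eqref{b1}, these facts yield
\begin{equation}\label{b5}
|\partial_\sigma V_0|\lesssim\ell^{-1}\chi\,c^{-2n}\Lambda^2s^2 .
\end{equation}

\emph{Step 4: the term $W$.} At a given time and state, choose any $g\in[0,2a_5]$ and write
\[
a_5s+w_2=gs+w_g,\qquad N=a_2T^2+g(1-T^2).
\]
Then $P=\Lambda^2Ns+w_g/c$, and $T^2\lesssim N\lesssim1$. Hence $W=W_g-c^{-2n-1}yw_g$, where
\begin{equation}\label{Wg}
\begin{aligned}
W_g={}&-\varrho\Big(\bar R-\frac{r_2}\Lambda\Big)\bar v^2-\delta N\varrho s^2
+\varrho\bar v\Big(-Ns+\frac{\delta r_2s}\Lambda+\bar h\theta'T\Big)\\
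&+\delta\varrho\bar h\theta'sT-\beta\,\partial_\sigma V_0-\ell^{-3}\Lambda T\tanh\theta .
\end{aligned}
\end{equation}
For large $\ell$, the first term is at most $-\frac3{16}a_3\ell\varrho\bar v^2$. By Young's inequality, \eqref{b1}, \eqref{b2} and \eqref{b5}, the last four terms are at most, respectively,
\begin{gather*}
\tfrac1{16}a_3\ell\varrho\bar v^2+L\ell^{-1}(N+c)\varrho s^2+L\ell^{-5}\chi^2\varrho T^2,\\
L\ell^{-1/2}\chi\varrho s^2+L\ell^{-7/2}\chi^2\varrho T^2,\\
L\ell^{-1}\chi\varrho s^2,\\
-\tfrac12\ell^{-3}\Lambda T^2+\tfrac12\ell^{-1}c\varrho s^2 .
\end{gather*}
By \eqref{b3} and \eqref{b4}, we have $\chi\lesssim N+c$ and $\chi^2\varrho T^2\lesssim\Lambda T^2+\ell^2N\varrho s^2$. Therefore
\[
W_g\le-\tfrac18a_3\ell\varrho\bar v^2-\delta N\varrho s^2-\tfrac12\ell^{-3}\Lambda T^2
+L\ell^{-1/2}\big[(N+c)\varrho s^2+\ell^{-3}\Lambda T^2\big].
\]
For large $\ell$, uniformly in $g$, it follows that
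\begin{equation}\label{Wb}
W_g\le-2\mu S_g+L\ell^{-1/2}c\varrho s^2,\qquad
S_g=\ell\varrho\bar v^2+N\varrho s^2+\ell^{-3}\Lambda T^2 .
\end{equation}

\emph{Step 5: the term $E$.} Put $D=|v|+\Lambda|s|$. The definitions give
\[
|y|\lesssim D,\quad |\dot x|\lesssim D+|z|,\quad |\dot q_1|\lesssim D+|z|+\Lambda|T|,\quad |z|+|Q|\lesssim\Omega,\quad |b|\lesssim1/c\le\Lambda^2 .
\]
By \eqref{Rb}, \eqref{b2} and \eqref{b5}, the first two terms of \eqref{E} are bounded in modulus by $L\ell c^{-2n}\Omega D+|T|$. Next,
\begin{align*}
|F_1|+\dot x^2+|\dot\Delta z|&\lesssim|\dot q_1|+\Omega|\dot x|,\\
|bF_2|&\lesssim|\dot x|+|s|\dot q_1^2+\Lambda^2|s|\lesssim\Omega(D+|z|).
\end{align*}
Finally, $\dot\beta=(\ell\Lambda+s\beta/2)\dot x+\theta'\Lambda(z-\beta)$, and $\theta'\Lambda|\beta|\lesssim\Lambda|T|+\Omega D$ by \eqref{b4}. Altogether,
\[
|E|\lesssim\ell\,\Omega\,(c^{-2n}D+|z|)+\Lambda|T| .
\]
Use $k_v\ge\ell^4$, $\ell\ge2n+2$ and $c^{-2n}D^2\le2\varrho(\bar v^2+s^2)$ to obtain
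\[
\frac{E^2}K\lesssim\ell^{-2}\big(c\varrho(\bar v^2+s^2)+z^2\big)+\ell^{-4}T^2
\lesssim\ell^{-1}\big(S_g+c\varrho s^2+z^2\big).
\]
Since $K\ge k_vc^{-2}$, we also have $(w_1-bw_2)^2/K\lesssim|w|^2/k_v$. Now insert $u=Kz$ in \eqref{bal}, and apply $zA\le\frac14Kz^2+A^2/K$ with $A=E$ and with $A=bw_2-w_1$. With \eqref{Wb}, this gives, for large $\ell$ and all $g\in[0,2a_5]$,
\begin{equation}\label{master}
\dot H_d\le-\mu S_g-z^2+L\ell^{-1/2}c\varrho s^2+L|w|^2/k_v-c^{-2n-1}yw_g .
\end{equation}

\emph{Step 6: stability.} Let
\[
S=\ell\varrho\bar v^2+\varrho s^2+\ell^{-3}\Lambda T^2+z^2,\qquad
\Xi=\frac{c^{-2n-2}}\Lambda=\frac{\varrho}{\cosh^4\zeta}.
\]
Take $g=a_5$, so that $w_g=w_2$ and $N\ge\min(a_2,a_5)$. A last enlargement of $\ell_0$ absorbs the third term of \eqref{master}. Since $c^{-2n-1}|y|\lesssim(\Xi S)^{1/2}$, Young's inequality gives
\begin{equation}\label{diss}
\dot H_d\le-\mu_1S+Lw_1^2/k_v+L(1+\Xi)w_2^2 .
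\end{equation}
Observe that
\[
S\ge v^2+c^{-3/2}s^2+\ell^{-3}T^2\cosh\zeta+z^2 .
\]
A bound on $S$ thus bounds $v,x,\zeta,z$, hence $\theta$ and $\sigma$, and hence $\xi$. So $S$ is positive definite and radially unbounded in $\xi$. Near the origin, $(v,s,T,z)$ are coordinates, so both $S$ and $H_d$ are comparable to $|\xi|^2$ there. Setting $w=0$ in \eqref{diss} proves (b).

For (c), we use the linear-gradient representation of \cite{mclachlan}. Let $X$ be the closed-loop vector field and $\nu=\nabla H_d$. Away from the origin, $\nu^\top X<0$, so
\[
A_1=\big(X\nu^\top-\nu X^\top+(\nu^\top X)I\big)/|\nu|^2
\]
is smooth, satisfies $A_1\nu=X$, and has negative definite symmetric part. Near the origin, $\nu$ is a coordinate system, and Hadamard's lemma gives $X=A_0\nu$ with $A_0$ smooth. The inequality $\nu^\top A_0\nu\le-\mu_1S$ makes the symmetric part of $A_0$ negative definite at the origin, and hence nearby. A convex combination of $A_0$ and $A_1$ through a smooth cutoff is the required $J_d-R_d$.
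\end{IEEEproof}

\begin{remark}\label{re1}
The inertia matrix of \cite[Theorem~1]{harandi} can be positive definite only for $|q_2|<\rho$. By \cite[eq.~(22)]{harandi}, every tuning gives
\[
\rho<\arctan\big(a_3/\sqrt{a_2a_4}\big)<\pi/2 .
\]
Theorem~\ref{th1} therefore improves that result even for a single frictionless plant. Its main content, however, is that $\mathcal A$ and $\bar r$ can be enlarged at will without losing any part of $\mathcal U$.
\end{remark}

\begin{remark}\label{re2}
The shift $p_d$ cannot be omitted. This is the obstruction of \cite{gomez}, which for the RIP reads as follows. Let $r_2>0$ be constant and $w=0$. Suppose that \eqref{Hd} has $p_d=0$, $M_d>0$ and a nondegenerate minimum at the origin, and is nonincreasing under some feedback. Let $\psi^\top=(\psi_3,\psi_4)$ be the second row of $M_dM^{-1}$. At $p=\lambda M_d(0,1)^\top$ the input drops out, and
\[
\dot H_d=\lambda(\psi^\top\nabla V_d+a_5s)-r_2\psi_4\lambda^2+O(\lambda^3).
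\]
Hence $\psi^\top\nabla V_d=-a_5s$ and $\psi_4\ge0$. Differentiating along $\psi$ at the origin gives $0<\psi^\top\nabla^2V_d\,\psi=-a_5\psi_4$, a contradiction.
\end{remark}

\section{Disturbance Rejection and Its Limits}\label{s4}
We now let both joints be disturbed. The torque $w_1$ is matched and $w_2$ is unmatched. The controller and its gains are unchanged.

\begin{theorem}\label{th2}
Under the hypotheses of Theorem~\ref{th1}, apply \eqref{u}, and let $w$ be measurable and locally bounded.
\begin{enumerate}
\item[(a)] Every solution starting in $\mathcal U$ exists and stays in $\mathcal U$ for all $t\ge0$.
\item[(b)] For each $\gamma\in[0,1)$ there are $\mathcal B\in\mathcal{KL}$ and $\mathcal G\in\mathcal K$ such that $\|w_2\|_\infty\le\gamma a_5$ implies
\begin{equation}\label{iss}
|\xi(t)|\le\mathcal B(|\xi(0)|,t)+\mathcal G\big(k_v^{-1/2}\|w_1\|_\infty+\|w_2\|_\infty\big),\qquad t\ge0 .
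\end{equation}
These functions are independent of $k_v$ and of the admissible plant.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) Consider a bounded time interval on which $|w|\le\bar w$. We estimate the term $L\Xi\bar w^2$ in \eqref{diss}. If $|\zeta|\le\ell|x|/2$, then $|\theta|\ge\ell|x|/2$, and
\[
\Xi\le c^{-\ell}\le e^{\ell|x|}\le e^{3|\theta|}\le1+6|\sigma|/\ell^2 .
\]
As $\Phi$ grows linearly, this is at most a constant times $1+H_d$. If $|\zeta|>\ell|x|/2$, then $\Xi\le\varrho/\cosh^4(\ell x/2)$. In that case $L\Xi\bar w^2\le\mu_1\varrho s^2$ once $|x|$ exceeds a constant $x_0$, while $\Xi$ is bounded for $|x|\le x_0$. Thus $\dot H_d\le C(1+H_d)$ for some constant $C$. By Gronwall's inequality and Theorem~\ref{th1}(a), $\xi$ stays bounded on the interval.

(b) Choose $c_\gamma>0$ so small that $c\le c_\gamma$ implies $|s|\ge(1+\gamma)/2$. At such states, use \eqref{master} with
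\[
g=a_5+\frac{w_2}s\in\Big[\frac{1-\gamma}{1+\gamma}a_5,\;2a_5\Big].
\]
Then $w_g=0$ and $N\ge\min(a_2,g)\gtrsim1-\gamma$. The third term of \eqref{master} carries a factor $c$. It is therefore absorbed by $\frac12\mu S_g$ after decreasing $c_\gamma$, with no change in $\ell$. At states with $c>c_\gamma$, use \eqref{diss}, where now $\Xi\le c_\gamma^{-\ell}$. In both cases,
\[
\dot H_d\le-\mu_\gamma S+L_\gamma\big(w_1^2/k_v+w_2^2\big),
\]
with positive constants independent of $k_v$ and of the plant.

The functions $H_d$ and $S$ do not involve $k_v$. They are continuous in $(a,\xi)$ and positive definite in $\xi$. By Steps 1 and 6, they are radially unbounded uniformly on the compact set $\mathcal A$. Hence they lie between class $\mathcal K_\infty$ functions of $|\xi|$ that do not depend on $a$. So $H_d$ is an ISS Lyapunov function, and the standard comparison argument \cite{sontag} gives \eqref{iss}.
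\end{IEEEproof}

Neither the condition $\gamma<1$ nor the friction bound can be removed.

\begin{theorem}\label{th3}
Fix $a\in\mathcal A$, let the friction coefficients be constant, and let $w_1=0$.
\begin{enumerate}
\item[(a)] Let $w_2$ be constant with $|w_2|\ge a_5$. Consider any time-invariant locally Lipschitz feedback on $\mathcal U$, either static or with an internal state in $\mathbb R^\kappa$. The closed-loop solutions cannot all exist for $t\ge0$ and eventually remain in one compact subset of $\mathcal U\times\mathbb R^\kappa$. In particular, no such static feedback achieves \eqref{iss} with $\gamma=1$.
\item[(b)] Let $w_2=0$ and fix $r_1$. If a $C^1$ static feedback makes the origin locally exponentially stable for one value of $r_2$, then the origin is unstable for all sufficiently large $r_2$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) If all solutions of a locally Lipschitz autonomous system on a Euclidean space exist for $t\ge0$ and eventually remain in one compact set, then the system has an equilibrium \cite[Sec.~3.4]{hale}. This applies in the coordinates $\xi$. At an equilibrium, \eqref{el} gives $a_5s+w_2=0$. That is impossible, because $|s|<1$ on $\mathcal U$.

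(b) Let $k_1q_1+k_2\dot q_1+k_3q_2+k_4\dot q_2$ be the linear part of the feedback. The eigenvalues of the linearized closed loop are the roots of
\[
\big(a_1\lambda^2+(r_1-k_2)\lambda-k_1\big)\big(a_4\lambda^2+r_2\lambda-a_5\big)-a_3\lambda^2\big(a_3\lambda^2-k_4\lambda-k_3\big).
\]
The leading coefficient is $a_1a_4-a_3^2>0$ and the constant term is $k_1a_5$. Exponential stability for one $r_2$ therefore forces $k_1>0$. The coefficient of $\lambda$, which is $a_5(k_2-r_1)-k_1r_2$, is then negative for large $r_2$. Hence some root has positive real part.
\end{IEEEproof}

\begin{remark}\label{re3}
The adaptive term of \cite[Lemma~1]{harandi} can be added to \eqref{u}, because $z$ is known even though the plant is not. Let $w_2=0$ and $w_1=-\phi(q,\dot q)^\top\vartheta$, with $\phi$ known and continuous and $\vartheta$ an unknown constant. For $\Gamma=\Gamma^\top>0$, take
\[
u=Kz+\phi^\top\hat\vartheta,\qquad \dot{\hat\vartheta}=\Gamma\phi z .
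\]
By \eqref{bal} and the case $w=0$ of \eqref{diss}, the derivative of $H_d+\frac12(\hat\vartheta-\vartheta)^\top\Gamma^{-1}(\hat\vartheta-\vartheta)$ is at most $-\mu_1S$. Thus $\xi$, $\hat\vartheta$ and $\dot\xi$ are bounded, and $S$ is integrable. Barbalat's lemma gives $\xi\to0$ from all of $\mathcal U$, whereas the argument in \cite{harandi} gives Lyapunov stability.
\end{remark}

\section{Initial States Below the Horizontal}\label{s5}
Since Theorem~\ref{th1} places no condition on the velocities, a swing-up only has to carry the pendulum across the horizontal. One torque pulse does this for all plants at once. Impulsive swing-up has been used before, for example in \cite{albahkali}. Regard $q_2$ modulo $2\pi$, fix $U>0$, and proceed as follows.
\begin{enumerate}
\item Apply $u=-\dot q_1$ until $c\le-1/2$ and $|\dot q|\le1$.
\item For a time $U^{-2}$, apply $u=-U^3$ if $s\ge0$ at the start of this phase, and $u=U^3$ otherwise.
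\item Apply $u=0$.
\end{enumerate}
At the first instant at which $c\ge1/4$, in whichever phase, switch permanently to \eqref{u}.

\begin{cor}\label{c1}
Let the gains be as in Theorem~\ref{th1} and let $w=0$. For sufficiently large $U$, depending only on $\mathcal A$ and $\bar r$, this procedure drives every initial state to the upright equilibrium, for all $a\in\mathcal A$ and all constant $r_1,r_2\in[0,\bar r]$.
\end{cor}

\begin{IEEEproof}
By Theorem~\ref{th1}, it suffices to reach $c\ge1/4$. In phase 1, $\dot H=-(1+r_1)\dot q_1^2-r_2\dot q_2^2$, so $(q_2,\dot q)$ stays in a compact subset of $S^1\times\mathbb R^2$. Along a solution with $\dot q_1\equiv0$, the momentum $p_1=a_3\dot s$ is constant. Since $s$ is bounded, $q_2$ is then constant, and \eqref{el} gives $s=0$. By LaSalle's principle, $(s,\dot q)\to0$ if phase 1 continues. It therefore ends in finite time.

Suppose that phase 2 starts. By the symmetry $(q,p,u)\mapsto-(q,p,u)$, we may assume that it starts at an angle $q_2^0\in[2\pi/3,\pi]$. Use the time $\tau=Ut$ and the momentum $\bar p=p/U$. The initial value of $\bar p$ is $O(U^{-1})$. On bounded sets, gravity and friction become perturbations of order $U^{-2}$ and $U^{-1}$. The pulse has height $U$ and length $1/U$. As $U\to\infty$, the state after the pulse therefore tends to $q_2=q_2^0$, $\bar p=(-1,0)$, uniformly in all the data.

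The limiting free motion conserves $\bar p_1=-1$ and the kinetic energy
\[
\frac{1+\Delta\,(\mathrm dq_2/\mathrm d\tau)^2}{2M_{11}} .
\]
Initially, $\mathrm dq_2/\mathrm d\tau=a_3c/\Delta$ is negative and uniformly bounded away from zero. Since $M_{11}(q_2)\ge M_{11}(q_2^0)$ on $[\pi/3,q_2^0]$, it remains so on that interval. The limiting motion thus reaches $c=1/2$ in uniformly bounded time. By continuous dependence, the actual motion reaches $c=1/4$ for all sufficiently large $U$.
\end{IEEEproof}

\section{Conclusion}
A momentum shift allows a whole family of rotary inverted pendulums to share one passive output, and hence one stabilizing feedback on all states above the horizontal. The design needs only bounds on the parameters and on the viscous friction. It gives ISS for unmatched disturbances of every amplitude below the maximal gravity torque, and this threshold is sharp. The results are analytical, and no simulations are reported. The threshold $\ell_0$ has not been evaluated numerically, the gain conditions are conservative, and the torque grows rapidly away from the upright position. Reducing the gains and accounting for actuator limits remain open.

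\end{document}
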